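# CONDENSATION IN THE SHARP LARGE DEVIATIONS OF THE NADARAYA–WATSON ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sharp large deviation formula known for the Nadaraya–Watson estimator requires a steep cumulant function. We ask whether it can fail for ordinary kernels and errors, and what replaces it. The design is random in $\mathbb R^d$. The errors are independent of it, with a density equivalent to $cy^{\kappa-1}e^{-y}$ at $+\infty$. The kernel is nonnegative, and the set where it is within $x$ of its maximum has volume equivalent to $Ax^\nu$. A Bahadur–Rao formula holds below a critical level, which is finite if and only if $\nu>\kappa+1$. Given the design, and for $\kappa>0$, the critical level is finite if and only if $\nu>1$. Above it, one observation carries the whole excess. In both settings we obtain exact asymptotics below, above and in a window around the critical level. For the Gaussian or Epanechnikov kernel and Laplace errors, the transition occurs exactly when $d\ge5$, and given the design exactly when $d\ge3$.

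**Key words:** Nadaraya–Watson estimator, sharp large deviations, steepness, condensation, stable law, random design.

## 1 Introduction

We start from the empirical mean $\bar Y_n$ of i.i.d. centered non-lattice variables. If their cumulant generating function has derivative $\alpha>0$ at an interior point $\tau$ of its domain, Bahadur and Rao [1] showed that

$$\mathbb P(\bar Y_n>\alpha)=\frac{e^{-n\Lambda^*(\alpha)}}{\tau\sigma_\tau\sqrt{2\pi n}}\,(1+o(1)),\tag{1}$$

where $\Lambda^*$ is the rate function and $\sigma_\tau^2$ is the tilted variance. The deviation is then shared by the whole sample. For Laplace, logistic or centered gamma variables the cumulant function is steep, so (1) holds at every level.

Now let $(X_j,Y_j)$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $Y_j=r(X_j)+\epsilon_j$. The Nadaraya–Watson estimator of $r(z_0)$ is

$$\hat r_n(z_0)=\frac{\sum_{j=1}^nY_jK((z_0-X_j)/h_n)}{\sum_{j=1}^nK((z_0-X_j)/h_n)}.$$

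Its large deviations were studied by Louani [11] and, for multivariate designs, by Mokkadem, Pelletier and Thiam [13]. For $d=1$, Joutard [10] proved two results. His large deviation principle (Theorem 2.2) allows the derivative of the limiting cumulant function to be finite at the edge of its domain. His analogue of (1) (Theorem 4.1, for $nh_n^2$ convergent) excludes this case.

We ask whether the excluded case arises for the kernels and errors in common use, and how the estimator then makes a large error. It does arise: *the peak of the kernel can destroy steepness even when the errors have it*. Put $N=nh_n^d$, and take the Gaussian kernel, Laplace errors and a design density which is positive at $z_0$. Our results then give the following picture.

- For $d\le4$, an analogue of (1) holds at every level. For $d\ge5$, above a critical level, the prefactor $N^{-1/2}$ becomes $N^{1-d/2}$. The excess is carried by one outlier of size of order $N$, at distance of order $h_nN^{-1/2}$ from $z_0$.
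- Given the design, a transition occurs as soon as $d\ge3$, and the outlier is the nearest neighbour of $z_0$.
- Above the conditional critical level, the logarithm of the conditional probability has Gaussian fluctuations for $d=3$ and Weibull fluctuations for $d\ge5$. For $d=4$ the limit is the sum of both.

Several earlier works are close to ours. Our subcritical formulas are of the classical type of [4, 10]. For a fixed i.i.d. law, the boundary and the exterior of the Cramér zone are treated in [2, Chapter 6], and local one-big-jump estimates in [5]. We adapt these ideas to a sparse triangular array whose tail exponent comes from the kernel. Bovier and Mayer [3] proved a conditional version of (1) for randomly weighted sums, with Gaussian fluctuations of the rate. Theorems 4.1 and 4.2 describe what happens beyond that regime.

The mechanism is related to condensation in the disordered zero-range process, studied by Godrèche and Luck [6] and by Mailler, Mörters and Ueltschi [12]. For frozen disorder and exponents corresponding to $\kappa<0$, the paper [12] has a condensation criterion of the form $\nu-\kappa>1$, condensation at the best site, and a gamma law for the site of the condensate. Edge-driven condensation also appears for switching diffusions [8]. To our knowledge, the transition has not been observed for kernel estimators, and the critical and supercritical formulas below are new.

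Section 2 contains the assumptions and a local limit lemma. Section 3 treats the error probability, and Section 4 the same probability given the design. Examples are given in Section 5.

## 2 Framework

### 2.1 Notations and assumptions

Let $f$ be the density of $X_1$ and let $\lambda$ be Lebesgue measure. We assume throughout:

**(A.1)** $f$ and $r$ are bounded and continuous at $z_0$, and $f_0=f(z_0)>0$.

**(A.2)** $\epsilon_1$ is independent of $X_1$, $\mathbb E\epsilon_1=0$ and $\mathbb E|\epsilon_1|^3<\infty$. It has a density $g$ with $g(y)\sim cy^{\kappa-1}e^{-y}$ as $y\to+\infty$, where $c>0$ and $\kappa\in\mathbb R$.

**(A.3)** $K:\mathbb R^d\to[0,1]$ is integrable and tends to $0$ at infinity. Moreover $\lambda\{K>1-x\}\sim Ax^\nu$ as $x\downarrow0$, where $A,\nu>0$.

**(A.4)** $h=h_n\to0$ and $N=nh^d\to\infty$.

**Remark 2.1** The scale of the errors and the height of the kernel are normalized to $1$, which loses nothing. A smooth kernel with a unique nondegenerate maximum has $\nu=d/2$. No upper bound on $N$ is imposed, so the usual bandwidth $n^{-1/(d+4)}$ is allowed.

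Fix levels $\alpha_n\to\alpha>0$. We write

$$f_n(u)=f(z_0-hu),\qquad\delta_n(u)=r(z_0-hu)-r(z_0),\qquad U_j=(z_0-X_j)/h,\qquad K_j=K(U_j),$$

$$W_j=K_j\big(\epsilon_j+\delta_n(U_j)-\alpha_n\big),\qquad S=\sum_{j=1}^nW_j.$$

Thus $U_j$ has density $h^df_n$. The event of interest is

$$\mathcal E_n=\{\hat r_n(z_0)-r(z_0)>\alpha_n\}=\{S>0\}.$$

By convention it does not occur when all the $K_j$ vanish.

For $0\le x<1$ put $M(x)=\mathbb Ee^{x\epsilon_1}$, $\ell=\log M$ and $m=\ell'$. The function $m$ is strictly increasing and $m(0)=0$. The gamma law with shape $a$ and scale $1$ is denoted by $\mathcal G(a)$, and $\Rightarrow$ denotes convergence in distribution. The constants $C,c',c_T>0$ may change from line to line.

For $\beta>1$ we define a scale $b_n(\beta)$ and a function $\omega_\beta$ as follows.

| | $1<\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| $b_n(\beta)$ | $N^{1/\beta}$ | $(N\log N)^{1/2}$ | $N^{1/2}$ |
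| $\omega_\beta(\xi)$ | $\lvert\xi\rvert^\beta$ | $\xi^2\log(e+1/\lvert\xi\rvert)$ | $\xi^2$ |

For $n$ large,

$$N\omega_\beta\big(\xi/b_n(\beta)\big)\ge|\xi|/4\qquad\text{for all }|\xi|\ge1.\tag{2}$$

When $\beta=2$, this is seen by treating $|\xi|\le\sqrt{b_n}$ and $|\xi|>\sqrt{b_n}$ separately.

### 2.2 A local limit lemma

Let $\phi(x)=e^{-x}\mathbf 1_{x>0}$. The following standard smoothing argument takes the place of an Edgeworth expansion.

**Lemma 2.1.** *Let $b_n\to\infty$, and let $Q_n$ be the law of $S_n/b_n$, with characteristic function $\hat Q_n$. Suppose that for each integer $T\geq 1$ there is $c_T>0$ such that*

$$C_{n,T}=\sup_{|\xi|\le Tb_n}e^{c_T|\xi|}|\hat Q_n(\xi)|$$

*is bounded in $n$. If $Q_n\to Q$ weakly, then $Q$ has a continuous density $p$, and $b_n\mathbb E\phi(S_n)\to p(0)$.*

*If the $Q_n$ are random laws converging in distribution to a random law $Q$, and each sequence $(C_{n,T})_n$ is tight, then the conclusion holds in distribution.*

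*Proof.* The function $\hat Q$ is integrable, so $p$ exists. By [7], for every $\eta>0$ there are continuous integrable functions $\phi_-\le\phi\le\phi_+$ with compactly supported Fourier transforms and $\int(\phi_+-\phi_-)<\eta$. Fourier inversion and dominated convergence give

$$b_n\mathbb E\phi_\pm(S_n)=\frac1{2\pi}\int\hat\phi_\pm(\xi/b_n)\hat Q_n(\xi)\,d\xi\longrightarrow p(0)\int\phi_\pm.$$

Let $\eta\to0$. In the random case, every subsequence has a further subsequence along which $(Q_n,(C_{n,T})_T)$ converges in distribution. Skorokhod's representation then reduces the claim to the first case. $\square$

## 3 Sharp large deviations for the Nadaraya–Watson estimator

### 3.1 Notations

Write $\psi_n(t)=\mathbb Ee^{tW_1}=1+h^dI_n(t)$, and set

$$I(t)=f_0\int\big(M(tK)e^{-t\alpha K}-1\big)\,du,\qquad\gamma=\nu-\kappa,\qquad B=cf_0A\,\Gamma(\nu+1)e^{-\alpha}.$$

The function $I$ is the function $I_{r,\alpha}$ of [10]. For $\gamma>1$, let

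$$\mu=\mu(\alpha)=-I'(1)=f_0\int Ke^{-\alpha K}M(K)\big(\alpha-m(K)\big)\,du.\tag{3}$$

We shall see that $\mu(\alpha)$ is finite and has a unique positive zero $\alpha^*$, the *critical level*. For $\gamma\le1$ we put $\alpha^*=\infty$.

For $1<\gamma<2$, let $p_\gamma$ be the stable density with characteristic function

$$\exp\Big(B\int_0^\infty(e^{i\xi v}-1-i\xi v)\,v^{-1-\gamma}\,dv\Big).$$

For $\gamma\geq 2$, let $p_\gamma$ be the centered normal density with variance $B/2$ if $\gamma=2$, and $I''(1)$ if $\gamma>2$. All these densities are positive on $\mathbb R$.

### 3.2 Main Theorem

**Theorem 3.1.** *Assume (A.1)–(A.4).*

*(i) Let $\alpha<\alpha^*$. Then $I'$ has a unique zero $\tau\in(0,1)$, the function $I_n'$ has a zero $\tau_n\to\tau$, and*

$$\mathbb P(\mathcal E_n)\sim\frac{\psi_n(\tau_n)^n}{\tau\sqrt{2\pi NI''(\tau)}}.$$

*Given $\mathcal E_n$, we have $\max_jW_j=O_P(\log N)$.*

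*(ii) Let $\gamma>1$ and $\alpha=\alpha^*$. If $-NI_n'(1)/b_n(\gamma)\to s\in\mathbb R$, then*

$$\mathbb P(\mathcal E_n)\sim\frac{p_\gamma(s)}{b_n(\gamma)}\,\psi_n(1)^n.$$

*(iii) Let $\gamma>1$ and $\alpha>\alpha^*$. Then $\mu>0$ and*

$$\mathbb P(\mathcal E_n)\sim\frac{B}{\mu^{1+\gamma}N^{\gamma}}\,\psi_n(1)^n.$$

*Let $J$ be the index of the largest $W_j$. Given $\mathcal E_n$,*

$$\epsilon_J/N\Rightarrow\mu,\qquad\max_{j\ne J}W_j/N\Rightarrow0,\qquad\mu N(1-K_J)\Rightarrow\mathcal G(\nu).$$

**Remark 3.1** The factors $\psi_n(\tau_n)^n$ and $\psi_n(1)^n$ contain the bias exactly. Suppose that $\alpha_n=\alpha$, that $f$ and $r$ have bounded first and second derivatives, and that $K$ is even with $\int|u|^2K<\infty$. A Taylor expansion in $h$ then gives $I_n=I+O(h^2)$, and $I_n'(1)=I'(1)+O(h^2)$ when $\gamma>1$. If also $N(h^2+h^d)\to0$, the two factors may be replaced by $e^{NI(\tau)}$ and $e^{NI(1)}$, and $s=0$ in (ii).

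*Proof.* Let $\Pi_n(dw)=h^{-d}\mathbb P(W_1\in dw)$ on $\mathbb R\setminus\{0\}$. Let $\Pi$ be the image of $f_0g(y)\,du\,dy$ under $(u,y)\mapsto K(u)(y-\alpha)$, restricted to the same set. Then

$$I_n(t)=\int(e^{tw}-1)\,\Pi_n(dw),\qquad I(t)=\int(e^{tw}-1)\,\Pi(dw).$$

Denote by $q_n$ the density of $e^w\Pi_n(dw)$. The next lemma shows how the kernel creates a power tail.

**Lemma 3.1.** *(a) If $w_n\to\infty$, then $q_n(w_n)\sim Bw_n^{-1-\gamma}$. The density of $e^w\Pi(dw)$ has the same asymptotics. In particular, for some $w_0\geq 1$ and all large $n$,*

$$C^{-1}w^{-1-\gamma}\le q_n(w)\le Cw^{-1-\gamma},\qquad w\ge w_0.\tag{4}$$

*(b) Given $W_1=w_n\to\infty$, we have $w_n(1-K_1)\Rightarrow\mathcal G(\nu)$.*

*(c) Let $\varphi_n\to\varphi$ locally uniformly, with $\varphi$ continuous. Suppose that $|\varphi_n(w)|\le C|w|$ for $w\le1$, and $|\varphi_n(w)|\le Cw^pe^w$ for $w\ge1$, where $p<\gamma$. Then $\int\varphi_n\,d\Pi_n\to\int\varphi\,d\Pi$.*

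*Proof.* By (A.2) and the boundedness of $\delta_n$, as $w\to\infty$ and uniformly in $n$,

$$
\begin{aligned}
q_n(w)&=e^w\int_{K>0}\frac1K\,g\Big(\frac wK+\alpha_n-\delta_n\Big)f_n\,du\\
&=(c+o(1))\,w^{\kappa-1}\int_{K>0}K^{-\kappa}e^{-w(1/K-1)}e^{\delta_n-\alpha_n}f_n\,du.
\end{aligned}
$$

On $\{K\le1/2\}$ the last integrand is at most $CKe^{-w/2}$ for $w\geq 2$, which is negligible. The set $\{K>1/2\}$ is bounded, so $e^{\delta_n-\alpha_n}f_n\to e^{-\alpha}f_0$ uniformly on it.

On this set, consider the image of the measure $w^\nu du$ under $u\mapsto w(1/K-1)$. By (A.3), its distribution function tends to $Av^\nu$ and is bounded by $Cv^\nu$. The integral is therefore equivalent to $e^{-\alpha}f_0w^{-\nu}\int_0^\infty e^{-v}A\nu v^{\nu-1}dv$. This gives (a), and normalizing the integrand gives (b).

For (c), the contribution of $w>L$ is uniformly small for large $L$, by (4). After a continuous cutoff at $L$, the integrand written in the variables $(u,y)$ is bounded by $C_LK(u)(1+|y|)g(y)$. Dominated convergence applies. $\square$

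**Step 1: the critical level.** The function $I$ is strictly convex on $(0,1)$, and $I'(0+)=-\alpha f_0\int K<0$. By Lemma 3.1(a), $I'(1-)=\infty$ if and only if $\gamma\le1$.

Let $\gamma>1$. Then $\int|w|e^w\,\Pi(dw)<\infty$, so (3) converges absolutely. Its sign is that of $\alpha-\bar m(\alpha)$, where $\bar m(\alpha)$ is the mean of $m(K)$ under the probability proportional to $Ke^{-\alpha K}M(K)\,du$. The function $\bar m$ is positive and continuous. It is nonincreasing, since its derivative is $-\mathrm{Cov}(K,m(K))\le0$. Hence $\alpha^*$ exists and is unique, and $\mu$ has the sign of $\alpha-\alpha^*$.

For any $\gamma$, it follows that $\tau$ exists when $\alpha<\alpha^*$. Lemma 3.1(c) gives $I_n'\to I'$ on $(0,1)$, so $\tau_n\to\tau$ by monotonicity.

Put $t_n=\tau_n$ in case (i) and $t_n=1$ otherwise. Let $\tilde{\mathbb P}$ be the probability with density $e^{t_nS}/\psi_n(t_n)^n$. The observations are still i.i.d. under $\tilde{\mathbb P}$, we have $\psi_n(t_n)\to1$, and

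$$\mathbb P(\mathcal E_n)=\psi_n(t_n)^n\,\tilde{\mathbb E}\phi(t_nS).\tag{5}$$

**Step 2: proof of (i) and (ii).** Take $(b_n,\omega)=(b_n(3),\omega_3)$ in case (i), and $(b_n(\gamma),\omega_\gamma)$ in case (ii). The tilted characteristic function of $W_1$ is

$$\chi_n(\xi)=1+h^dz_n(\xi),\qquad z_n(\xi)=\frac1{\psi_n(t_n)}\int(e^{i\xi w}-1)e^{t_nw}\,\Pi_n(dw).$$

By Lemma 3.1(c), $|z_n(\xi)|\le C|\xi|$. By (4),

$$-\mathrm{Re}\,z_n(\xi)\ge c'\int_{w_0}^\infty(1-\cos\xi w)\,e^{(t_n-1)w}w^{-1-\gamma}\,dw\ge c_T\,\omega(\xi),\qquad|\xi|\le T.$$

For small $\xi$, the last inequality follows from $1-\cos x\ge x^2/3$ on $[-1,1]$. For the other values it follows from continuity and positivity.

Since $\xi^2\le\omega(\xi)\max(1,T)$ on $[-T,T]$, we get $|\chi_n(\xi)|^2\le1-c_Th^d\omega(\xi)$ there, for $n$ large. With (2), this gives the domination required in Lemma 2.1.

Next, $n|\chi_n(\xi/b_n)-1|^2=O(h^dN/b_n^2)\to0$. Therefore

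$$n\log\chi_n(\xi/b_n)=\frac1{\psi_n(t_n)}\Big(\frac{i\xi NI_n'(t_n)}{b_n}+R_n\Big)+o(1),$$

where

$$R_n=N\int\Big(e^{i\xi w/b_n}-1-\frac{i\xi w}{b_n}\Big)e^{t_nw}\,\Pi_n(dw).$$

There are three cases.

- In case (i), and in case (ii) with $\gamma>2$, Lemma 3.1(c) gives $R_n\to-\xi^2I''(\lim t_n)/2$.
- In case (ii) with $\gamma<2$, the part $w\le w_0$ is $O(N/b_n^2)=o(1)$. In the rest put $w=b_nv$. Lemma 3.1(a) and dominated convergence give the stable exponent defining $p_\gamma$.
- In case (ii) with $\gamma=2$, the parts $w\le L$ and $w\geq b_n$ are $O(1/\log N)$ for fixed $L$. On $L<w<b_n$, the third-order Taylor remainder is also $O(1/\log N)$. The quadratic term is $-\xi^2N(B+\eta)\log b_n/(2b_n^2)+o(1)$, with $|\eta|$ arbitrarily small for $L$ and $n$ large. Hence $R_n\to-B\xi^2/4$.

Thus $S/b_n\Rightarrow\mathcal N(0,I''(\tau))$ in case (i), and the limit has density $p_\gamma(\cdot+s)$ in case (ii). Lemma 2.1, applied to $t_nS$, and (5) give both formulas.

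In case (i), (4) also gives $n\tilde{\mathbb P}(W_1>D\log N)=o(N^{-1/2})$ for $D$ large. This proves the claim about the maximum.

**Step 3: proof of (iii).** Fix $1<p<\min(\gamma,2)$. By Lemma 3.1(c),

$$n\tilde{\mathbb E}W_1=-N(\mu+o(1)),\qquad n\tilde{\mathbb E}|W_1|^p\le CN.$$

Put $S'=S-W_1$. The von Bahr–Esseen inequality [14] gives $\tilde{\mathbb E}|S'-\tilde{\mathbb E}S'|^p\le CN$, so $S'/N\to-\mu$ in $\tilde{\mathbb P}$-probability.

Let $D=(\gamma+1)/\mu$ and $0<\eta<\min(\mu,(p-1)/D)$. Define

$$T_0=\tilde{\mathbb P}\big(S>0,\ \max_jW_j\le\eta N\big),\qquad T_1=n\tilde{\mathbb E}[\phi(S);W_1>\eta N],$$

$$T_2=n^2\tilde{\mathbb E}[\phi(S);W_1>\eta N,\,W_2>\eta N].$$

Then $T_1-T_2\le\tilde{\mathbb E}\phi(S)\le T_0+T_1$. Integrating in $W_1$ gives

$$T_1=\frac N{\psi_n(1)}\,\tilde{\mathbb E}\int_0^\infty e^{-v}q_n(v-S')\mathbf 1_{\{v-S'>\eta N\}}\,dv.\tag{6}$$

For each $v$, the variable $N^{1+\gamma}q_n(v-S')\mathbf 1_{\{v-S'>\eta N\}}$ tends to $B\mu^{-1-\gamma}$ in probability. It is uniformly bounded by (4). Hence $T_1\sim B\mu^{-1-\gamma}N^{-\gamma}$. The same bound gives

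$$T_2\le CN^{-\gamma}\,n\tilde{\mathbb P}(W_2>\eta N)\le CN^{1-2\gamma}=o(N^{-\gamma}).$$

For $T_0$, apply Chernoff's bound to $\sum_j\min(W_j,\eta N)$ with parameter $\rho=D\log N/N$. Since $e^x\le1+x+|x|^pe^{\max(x,0)}$,

$$T_0\le\exp\big(\rho\,n\tilde{\mathbb E}W_1+CN\rho^pe^{\rho\eta N}\big)=N^{-\gamma-1+o(1)}.$$

With (5), this proves the formula.

These estimates also show that, given $\mathcal E_n$, exactly one $W_j$ exceeds $\eta N$ with probability tending to $1$. Here $\eta$ is arbitrarily small. Finally, insert a bounded continuous function of $(W_1/N,\,W_1(1-K_1))$ in $T_1$. The tilt does not change the law of $K_1$ given $W_1$. So (6) and Lemma 3.1(b) yield $(W_J/N,\,W_J(1-K_J))\Rightarrow(\mu,\mathcal G(\nu))$, and the three limits follow. $\square$

## 4 Sharp large deviations given the design

### 4.1 Notations and assumptions

In this section we add:

**(A.5)** $\kappa>0$.

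The errors then have a steep cumulant function, so any transition is due to the kernel.

Let $\mathbb P_X$ denote probability given $X_1,\dots,X_n$. The symbols $o_P$ and $O_P$ refer to the law of the design. Put

$$F_n(t)=\log\mathbb E_Xe^{tS}=\sum_j\big[\ell(tK_j)+tK_j(\delta_n(U_j)-\alpha_n)\big],\qquad F(t)=f_0\int[\ell(tK)-t\alpha K]\,du.$$

Let $K_{(1)}\ge K_{(2)}\ge\cdots$ be the ordered weights, and let $\epsilon_{(1)}$ be the error attached to $K_{(1)}$. Let $F_n^-$ be $F_n$ with the single term $\ell(tK_{(1)})$ omitted. By (A.3) and Poisson approximation,

$$\big(N^{1/\nu}(1-K_{(i)})\big)_{i\ge1}\Rightarrow(\zeta_i)_{i\ge1},\tag{7}$$

where $\zeta_1<\zeta_2<\cdots$ is a Poisson process giving mean $f_0Ax^\nu$ to $[0,x]$. In particular, $\zeta_1$ has a Weibull law.

Let $g_x(y)=e^{xy}g(y)/M(x)$. By (A.2) and (A.5), $M^{(k)}(x)\sim c\,\Gamma(\kappa+k)(1-x)^{-\kappa-k}$ as $x\uparrow1$. Under $g_x$ we have $(1-x)\epsilon_1\Rightarrow\mathcal G(\kappa)$, and

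$$m(x)\sim\frac\kappa{1-x},\qquad m'(x)\sim\frac\kappa{(1-x)^2},\qquad\int|y|^kg_x\,dy\le\frac C{(1-x)^k}\quad(k\le3).\tag{8}$$

The last bound holds on all of $[0,1)$. The *conditional critical level*

$$\alpha_*=\frac{\int K\,m(K)\,du}{\int K\,du}$$

is therefore finite if and only if $\nu>1$. In that case we set $\mu_*=f_0(\alpha-\alpha_*)\int K$.

The critical prefactor will be a random density $\Theta$, defined as follows.

- For $1<\nu<2$, $\Theta$ is the continuous conditional density, given $(\zeta_i)$, of
$$\lim_{L\to\infty}\Big(\sum_{\zeta_i\le L}\frac{G_i}{\zeta_i}-\frac{\kappa f_0A\nu}{\nu-1}L^{\nu-1}\Big).\tag{9}$$
Here the $G_i$ are i.i.d. $\mathcal G(\kappa)$ variables, independent of $(\zeta_i)$.
- For $\nu\ge2$, $\Theta$ is the density of $\mathcal N(\sigma_2Z,\sigma_1^2)$, where $Z$ is standard normal. If $\nu=2$, then $\sigma_1^2=\kappa f_0A$ and $\sigma_2^2=\kappa^2f_0A$. If $\nu>2$, then
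$$\sigma_1^2=f_0\int K^2m'(K)\,du,\qquad\sigma_2^2=f_0\int K^2(m(K)-\alpha_*)^2\,du.$$

### 4.2 Main Theorem

**Theorem 4.1.** *Assume (A.1)–(A.5).*

*(i) Let $\alpha<\alpha_*$, and let $\theta\in(0,1)$ be the zero of $F'$. With probability tending to $1$, $F_n'$ has a zero $\theta_n=\theta+o_P(1)$, and*

$$\mathbb P_X(\mathcal E_n)=\frac{e^{F_n(\theta_n)}}{\theta\sqrt{2\pi NF''(\theta)}}\,(1+o_P(1)).$$

*(ii) Let $\nu>1$ and $\alpha=\alpha_*$. If $-\mathbb EF_n'(1)/b_n(\nu)\to s\in\mathbb R$, then*

$$b_n(\nu)\,e^{-F_n(1)}\,\mathbb P_X(\mathcal E_n)\Rightarrow\Theta(s).$$

*(iii) Let $\nu>1$ and $\alpha>\alpha_*$. Then*

$$\mathbb P_X(\mathcal E_n)=c\,(\mu_*N)^{\kappa-1}\exp\big(F_n^-(1/K_{(1)})\big)(1+o_P(1)).$$

*Let $\hat r_n^-$ be the estimator computed without the observation of largest weight. For every $x>0$,*

$$\mathbb P_X\Big(|\epsilon_{(1)}/N-\mu_*|+|\hat r_n^-(z_0)-r(z_0)-\alpha_*|>x\ \Big|\ \mathcal E_n\Big)=o_P(1).$$

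**Remark 4.1** Whatever the supercritical level $\alpha$, deleting one observation brings the error back to $\alpha_*$. This observation is identified by the design alone.

*Proof.* We use the following law of large numbers. If $\varphi_n\to\varphi$ a.e. and the $|\varphi_n|$ are bounded by one integrable function, then

$$N^{-1}\sum_j\varphi_n(U_j)\to f_0\int\varphi\quad\text{in }L^1.\tag{10}$$

For a fixed bounded integrable function this holds because the variance is $O(1/N)$. The general case follows by approximation in $L^1(du)$.

Tilting by $t\in(0,1]$ gives $\epsilon_j$ the density $g_{tK_j}$, and

$$\mathbb P_X(\mathcal E_n)=e^{F_n(t)}\,\tilde{\mathbb E}_X\phi(tS).$$

**Step 1: domination.** Under $g_x$, the density of $(1-x)\epsilon_1$ is bounded below on a fixed interval $[w_1,w_1+1]$, uniformly in $x\in[0,1)$. This follows from (A.2) and $M(x)\le C(1-x)^{-\kappa}$. Splitting off a uniform component gives

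$$|\hat g_x(\xi)|\le\exp\big(-c'\min(1,\xi^2/(1-x)^2)\big).\tag{11}$$

Let $D_n(x)=\#\{j:1-K_j<x\}$. For $x\le1/2$ and $n$ large, this binomial variable has mean at least $c'Nx^\nu$. Chebyshev's inequality at the points $x=2^kN^{-1/\nu}$ gives failure probabilities $O(2^{-k\nu})$ for the bound $D_n(x)\geq \mathbb E D_n(x)/2$. Summing over large $k$ and using monotonicity,

$$D_n(x)\ge c'Nx^\nu-O_P(1)\qquad\text{uniformly in }x\le1/2.$$

For any tilt in $(0,1]$, the factors with $K_j>1/2$ in (11) then give

$$|\tilde{\mathbb E}_Xe^{i\xi S}|\le\exp(-c_TN\xi^2+O_P(1)),\qquad|\xi|\le T.$$

For $t=1$ and $\nu>1$, we may replace $\xi^2$ by $\omega_\nu(\xi)$. Only $|\xi|\le1/4$ needs an argument, and there

$$\sum_{K_j>1/2}\min\Big(1,\frac{\xi^2}{(1-K_j)^2}\Big)\ge\int_{|\xi|}^{1/2}\frac{2\xi^2}{x^3}D_n(x)\,dx\ge c'N\omega_\nu(\xi)-O_P(1).$$

By (2), the tightness hypothesis of Lemma 2.1 holds in cases (i) and (ii).

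**Step 2: proof of (i).** We have $F'(0)<0<F'(1-)$. By (10), monotonicity and the continuity of $m'$, $\theta_n\to\theta$ and $F_n''(\theta_n)/N\to F''(\theta)$ in probability. Under the tilt $\theta_n$, the sum $S$ is centered, and by (8) its third absolute central moments add up to $O_P(N)$. Lyapunov's theorem and Lemma 2.1 give (i).

**Step 3: proof of (ii).** Take $t=1$ and $b_n=b_n(\nu)$. It remains to find the limit of the tilted conditional law of $S/b_n$.

*Case $\nu<2$.* Let the design have its original law and, given the design, let the errors be tilted. The $W_j$ are then i.i.d., and $S$ has mean $\mathbb EF_n'(1)$. Write $S/b_n=R'+R''$, where $R'$ collects the terms with $b_n(1-K_j)\le L$.

By (7) and (8), the conditional law of $R'$ converges in distribution to that of $\sum_{\zeta_i\le L}G_i/\zeta_i$ given $(\zeta_i)$. By (8) and (A.3), for the joint law just described,

$$\mathbb ER'\to\frac{\kappa f_0A\nu}{\nu-1}L^{\nu-1},\qquad\mathrm{Var}\,R''\le\frac{CN}{b_n^2}\int_{1-K>L/b_n}\frac{K\,du}{(1-K)^2}\le CL^{\nu-2}.$$

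So the mean Wasserstein distance between the conditional laws of $S/b_n$ and of $R'-\mathbb ER'-s$ is at most $CL^{\nu/2-1}+o(1)$. The compensated tail of (9) also has variance $O(L^{\nu-2})$, which shows that (9) converges. Letting $L\to\infty$, the limiting random law is the conditional law of (9), shifted by $-s$.

*Case $\nu\ge2$.* The conditional mean and variance of $S$ are $F_n'(1)$ and $F_n''(1)$. We claim that

$$F_n'(1)/b_n\Rightarrow\mathcal N(-s,\sigma_2^2),\qquad F_n''(1)/b_n^2=\sigma_1^2+o_P(1).$$

For $\nu>2$, the function $K(1-K)^{-2}$ is integrable, so this follows from Lindeberg's theorem and (10).

For $\nu=2$, discard the terms with $1-K_j<x_n=(N\log\log N)^{-1/2}$. With probability tending to $1$ there are none, and the mean of $F_n'(1)$ changes by $O(Nx_n)=o(b_n)$. The remaining terms of $F_n'(1)$ are uniformly $o(b_n)$, and those of $F_n''(1)$ are uniformly $o(b_n^2)$. Moreover

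$$\int_{1-K\ge x_n}\frac{K^2\,du}{(1-K)^2}\sim A\log N.$$

By (8), the first sum has variance equivalent to $\sigma_2^2b_n^2$, and the second has mean equivalent to $\sigma_1^2b_n^2$. The claim follows from Lindeberg's theorem and Chebyshev's inequality.

By (7) and (8), the conditional third absolute central moments add up to at most

$$\frac{CF_n''(1)}{1-K_{(1)}}=O_P(b_n^2N^{1/\nu})=o_P(b_n^3).$$

The limiting random law is thus $\mathcal N(\sigma_2Z-s,\sigma_1^2)$. In both cases Lemma 2.1 gives (ii).

**Step 4: proof of (iii).** Put $t_n=1/K_{(1)}$ and $\rho_n=N^{-a}$, with $1/\nu<a<1$. We first show that

$$\sup_{1-\rho_n\le t\le t_n+\rho_n}\big|(F_n^-)'(t)/N+\mu_*\big|=o_P(1).\tag{12}$$

For such $t$ and every weight $K_j$ other than the largest,

$$1-tK_j\ge K_{(1)}-K_j-\rho_n\ge\Delta_n(1-K_j),\qquad\Delta_n=1-\frac{1-K_{(1)}+\rho_n}{1-K_{(2)}}.$$

By (7), $\Delta_n\Rightarrow1-\zeta_1/\zeta_2>0$. By (8), the terms with $K_j>1-\eta$ therefore contribute at most

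$$O_P(1)\sum_{K_j>1-\eta}(1-K_j)^{-1}$$

to $(F_n^-)'(t)$, where the $O_P(1)$ does not depend on $\eta$. The last sum has mean $O(N\eta^{\nu-1})$. For the other terms, $m(tK_j)-m(K_j)\to0$ uniformly in probability, and (10) applies. Letting $\eta\to0$ proves (12).

Now $F_n^-$ is the conditional cumulant function of $S^-=S-K_{(1)}\epsilon_{(1)}$. Tilt $S^-$ by $t_n$ and integrate $\epsilon_{(1)}$ exactly. With $H(y)=e^y\mathbb P(\epsilon_1>y)$, we obtain

$$\mathbb P_X(\mathcal E_n)=e^{F_n^-(t_n)}\,\tilde{\mathbb E}_XH(-t_nS^-).\tag{13}$$

Here $H(y)\sim cy^{\kappa-1}$ at $+\infty$, and $H(y)\le C(1+|y|)^\kappa$ on $\mathbb R$.

Let $V=S^-/N+\mu_*$. By (12),

$$\log\tilde{\mathbb E}_Xe^{\pm\rho_nNV}=o_P(\rho_nN).$$

Fix $0<x<\mu_*$. With probability tending to $1$, Chernoff's bound gives

$$\tilde{\mathbb P}_X(|V|>y)\le2\exp(-yN^{1-a}/2)\qquad\text{for all }y\ge x.$$

The event $\{|V|>x\}$ thus contributes less than any power of $N$ to the expectation in (13). On its complement, uniformly,

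$$H(-t_nS^-)=cN^{\kappa-1}(\mu_*-V)^{\kappa-1}(1+o_P(1)).$$

Letting $x\to0$ proves the formula. It also shows that $V\to0$ given $\mathcal E_n$.

Since $\mathbb P(\epsilon_1>y+v)/\mathbb P(\epsilon_1>y)\to e^{-v}$ as $y\to\infty$, the overshoot $\epsilon_{(1)}+t_nS^-$ is tight given $\mathcal E_n$. Hence $\epsilon_{(1)}/N\to\mu_*$. Finally,

$$\hat r_n^-(z_0)-r(z_0)-\alpha_n=\frac{S^-+O(1)}{\sum_jK_j-K_{(1)}}\longrightarrow-\frac{\mu_*}{f_0\int K}=\alpha_*-\alpha.\qquad\square$$

### 4.3 Fluctuations of the conditional probability

Put $L_n=\log\mathbb P_X(\mathcal E_n)$ and $\sigma^2(t)=f_0\int(\ell(tK)-t\alpha K)^2\,du$. Let $Z$ be standard normal and independent of $\zeta_1$.

**Theorem 4.2.** *Assume (A.1)–(A.5). If $\alpha<\alpha_*$, then*

$$N^{-1/2}\Big(L_n-\min_{[0,1]}\mathbb EF_n\Big)\Rightarrow\sigma(\theta)Z.$$

*If $\nu>1$ and $\alpha>\alpha_*$, then*

$$\frac{L_n-\mathbb EF_n(1)}{N^{\max(1/2,\,1-1/\nu)}}\Rightarrow\begin{cases}\sigma(1)Z&\text{if }1<\nu<2,\\ \sigma(1)Z-\mu_*\zeta_1&\text{if }\nu=2,\\ -\mu_*\zeta_1&\text{if }\nu>2.\end{cases}$$

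*Proof.* We have $0\le\ell(x)\le Cx\log(e/(1-x))$ on $[0,1)$, so $\ell(K)$ belongs to every $L^p(du)$ with $1\le p<\infty$. By Lyapunov's theorem,

$$N^{-1/2}\big(F_n(x_n)-\mathbb EF_n(x_n)\big)\Rightarrow\sigma(t)Z$$

for every deterministic sequence $x_n\to t$ in $(0,1]$.

Let $\alpha<\alpha_*$, and let $\bar\theta_n\to\theta$ minimize $\mathbb EF_n$. Then $F_n'(\bar\theta_n)=O_P(\sqrt N)$, and $F_n''\ge c'N$ near $\theta$ with probability tending to $1$. Hence $F_n(\bar\theta_n)-F_n(\theta_n)=O_P(1)$, and Theorem 4.1(i) gives the first claim.

Let $\alpha>\alpha_*$. We combine Theorem 4.1(iii), (12) and $\ell(K_{(1)})=O_P(\log N)$ to get

$$L_n=F_n(1)-(\mu_*+o_P(1))\,N(1-K_{(1)})+O_P(\log N).$$

In view of (7), it remains to prove asymptotic independence. Condition on $\{N^{1/\nu}(1-K_{(1)})\ge x\}$. The $U_j$ remain i.i.d., with their law restricted to $\{K\le1-xN^{-1/\nu}\}$. The mean of $F_n(1)$ changes by $O(\log N)$ and its variance by $o(N)$, and Lyapunov's condition still holds. The normal limit is therefore the same for every $x$, which is the required independence. $\square$

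## 5 Examples

**Smooth kernels.** Take the Gaussian kernel $e^{-|u|^2/2}$ or the Epanechnikov kernel $(1-|u|^2)_+$, with Laplace or logistic errors. Then $\kappa=1$, $\nu=d/2$ and $\gamma=d/2-1$. The three theorems give the following table.

| $d$ | Prefactor in the window at $\alpha^*$ | Prefactor above $\alpha^*$ | Fluctuations of $L_n$ above $\alpha_*$ |
|---|---|---|---|
| $1,2$ | no transition | no transition | no transition |
| $3$ | no transition | no transition | Gaussian, order $N^{1/2}$ |
| $4$ | no transition | no transition | Gaussian minus Weibull, order $N^{1/2}$ |
| $5$ | $N^{-2/3}$ | $N^{-3/2}$ | Weibull, order $N^{3/5}$ |
| $6$ | $(N\log N)^{-1/2}$ | $N^{-2}$ | Weibull, order $N^{2/3}$ |
| $\ge7$ | $N^{-1/2}$ | $N^{1-d/2}$ | Weibull, order $N^{1-2/d}$ |

The two transitions involve different outliers. Given the design, the outlier is the nearest neighbour of $z_0$, at its usual distance of order $hN^{-1/d}$. Without conditioning, the design itself deviates and places a point at the much smaller distance $hN^{-1/2}$.

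**An explicit critical level.** For the Gaussian kernel and Laplace errors, $m(x)=2x/(1-x^2)$ and $\int K^k=k^{-d/2}\int K$. Hence

$$\alpha_*=2^{1-d/2}\sum_{k\ge1}k^{-d/2}.$$

This series is the one which gives the critical density of the ideal Bose gas. The level $\alpha_*$ is about $1.85$ for $d=3$, $0.47$ for $d=5$ and $0.065$ for $d=10$. The range of levels covered by the conditional Bahadur–Rao formula thus shrinks exponentially with the dimension.

**Dimension one.** Take the exponential kernel $e^{-|u|}$, which is an example in [10], with symmetric normal inverse Gaussian errors. Then $\nu=1$, $\kappa=-1/2$ and $\gamma=3/2$. So the case left out of the sharp result of [10] already occurs on the line, and Theorem 3.1 covers it.

**Remark 5.1** Left tails follow by changing the sign of $Y$, under the corresponding assumption on the left tail of $g$. We have not treated levels $\alpha_n$ which approach a critical value from outside its window, nor the conditional problem for $\kappa\le0$.
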